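\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\Att}{\mathsf{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\title{Saddle avoidance for mean-field attention on the hypersphere\\ at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Self-attention on the unit hypersphere increases an energy whose maximizers are the Dirac masses. Finitely many tokens reach a maximizer from almost every starting point. For a density of tokens, the known global results need the inverse temperature $\beta$ to be small in terms of the density. We prove a saddle-avoidance theorem for the mean-field flow in every dimension $d\ge3$ and at every $\beta>0$. Fix any rate $\rho(t)\to0$, however slow. For a Baire-generic density in $L^p$, either the tokens collapse to one point exponentially fast, or the attention scores fail to converge at rate $O(\rho)$. With no hypothesis on convergence, a generic density has no nondegenerate multi-cluster state among its limit points. For $\beta$ below an absolute constant, collapse holds on an open dense set. The main tool is a fixed point argument that removes the tokens lingering between clusters and so restores a spectral gap.
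\end{abstract}

\textbf{AMS MSC Classifications (2020):} 68T07, 35Q49, 35B40, 37C20

\tableofcontents

\section{Preliminaries}

Our starting point is the work of Gracyk \cite{G}, who treats the Transformer as a variational object on the unit hypersphere. There the velocity of a token is the projected gradient of a log-partition potential, and Dirac masses appear as solutions of a variational problem over measures. We ask whether the flow actually reaches these optimizers. The model is that of Geshkovski, Letrouit, Polyanskiy and Rigollet \cite{GLPR}. Its energy is maximized exactly when all tokens coincide, and it has many other critical points.

For finitely many tokens the answer is known. Almost every configuration collapses to a point at every $\beta>0$. This follows from \cite{MTG,CRMB} for $d\ge3$ and from \cite{PRY} for $d=2$. The proof has three parts: trajectories converge by the \L ojasiewicz inequality, every other critical point is a strict saddle, and strict saddles are avoided by the center-stable manifold theorem.

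Long sequences are described instead by a density of tokens, and much less is known. The case $\beta=0$ is treated in \cite{FL,MP}. The closest work to ours is that of Chen, Lin, Polyanskiy and Rigollet \cite{CLPR}, surveyed in \cite{R}. For the unnormalized model, they prove exponential collapse of an $L^2$ density with nonzero mean when $\beta$ is below a threshold that depends on the density. They also give a smooth density that splits into two clusters for large $\beta$, so at best a generic statement can hold. They show that all non-Dirac critical points are saddles. They point out that this does not yield clustering, because the \L ojasiewicz inequality fails and no center-stable manifold theorem is available. Other work describes long stays near multi-cluster states \cite{GKPR,BPA}, or obtains collapse by adding noise \cite{ABMSR}.

We supply a substitute for the missing center-stable manifold theorem. The difficulty is that a positive density always has a little mass near the boundaries between the basins of its clusters. That mass can be stretched faster than the clusters move apart, and then the linearized flow has no useful spectral gap. Deleting it is a small change of the initial density, but the change moves the boundaries. We find the right set to delete as a fixed point. Below, \emph{generic} means outside a meager set of probability densities in the norm of $L^p$, $1<p<\infty$. Our contributions are as follows.

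We prove that non-collapsing solutions which come approximately to rest at a prescribed rate start from a nowhere dense set (Theorem 1). This holds for every $d\ge3$ and $\beta>0$.

We deduce that, for a generic density, convergence of the attention scores at any rate fixed in advance forces exponential collapse to one point (Theorem 2). Nothing is assumed about the limit. It may be degenerate or have infinite support.

We prove that a generic solution never accumulates at a nondegenerate state with two or more clusters (Theorem 3). Here neither convergence nor a rate is assumed.

Lastly, we prove that collapse holds on an open dense set when $\beta$ is below a constant that depends on neither the density nor the dimension (Theorem 4).

We do not prove that collapse is generic at every $\beta$. What remains is to exclude a nonmeager set of densities whose scores diverge, or converge more slowly than the prescribed rate.

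\section{The mean-field Transformer as a flow map}

Fix $d\ge3$, $\beta>0$ and $1<p<\infty$. Let $\sigma$ be the uniform probability measure on $\Sp$, and let $P_x=\mathrm{Id}-xx^\top$. For a probability measure $\mu$ put
\begin{align}
Z_\mu(x)=\int e^{\beta\ip xy}d\mu(y),\qquad
\Att_\mu(x)=\frac1{Z_\mu(x)}\int e^{\beta\ip xy}y\,d\mu(y),\qquad
v_\mu(x)=P_x\Att_\mu(x).
\end{align}
Thus $v_\mu$ is the spherical gradient of $\beta^{-1}\log Z_\mu$. The Euclidean derivative of $\Att_\mu$ is $\beta\,\mathrm{Cov}_x$, where $\mathrm{Cov}_x$ is the covariance of the law $e^{\beta\ip xy}d\mu(y)/Z_\mu(x)$. The spherical Hessian of $\beta^{-1}\log Z_\mu$ is the symmetric $d\times d$ matrix
\begin{align}\label{eq:D}
D_\mu(x)=\beta P_x\mathrm{Cov}_xP_x-\ip{x}{\Att_\mu(x)}P_x ,
\end{align}
which vanishes on $x$. These formulas make sense for points and measures in the closed unit ball, where $e^{-\beta}\le Z_\mu\le e^\beta$. Hence these quantities and their $x$-derivatives are bounded and Lipschitz in $(x,\mu)$, with the Wasserstein distance $W_1$ on measures. In operator norm, the bounds are uniform in $d$ and for $\beta$ in bounded sets. Also $|v_\mu|\le1$.

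The flow map $\Phi_t$ and the solution $\mu_t$ are defined by
\begin{align}
\partial_t\Phi_t=v_{\mu_t}\circ\Phi_t,\qquad \Phi_0=\mathrm{id},\qquad \mu_t=(\Phi_t)_\sharp\mu_0 .
\end{align}
By the standard theory of such equations \cite{D}, there is a unique solution for all $t\in\R$. Each $\Phi_t$ is a smooth diffeomorphism. It depends continuously in every $C^k$ on $\mu_0$, for weak convergence, locally uniformly in $t$. A \emph{trajectory} is a curve $t\mapsto\Phi_t(x)$, where $x$ need not lie in the support of $\mu_0$. The model commutes with $O(d)$, so we compare measures by
\begin{align}
\dist(\mu,\nu)=\min_{R\in O(d)}W_2(\mu,R_\sharp\nu).
\end{align}

The energy and the mean squared speed are
\begin{align}
E(\mu)=\frac1{2\beta}\iint e^{\beta\ip xy}d\mu\,d\mu,\qquad I(\mu)=\int|v_\mu|^2d\mu .
\end{align}
We have $\frac d{dt}E(\mu_t)=\int Z_{\mu_t}|v_{\mu_t}|^2d\mu_t$. So $t\mapsto I(\mu_t)$ is integrable. It is also Lipschitz, and hence
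\begin{align}\label{eq:slow}
I(\mu_t)\to0,\qquad |\partial_tZ_{\mu_t}|+|\partial_tv_{\mu_t}|+\|\partial_tD_{\mu_t}\|\le C\sqrt{I(\mu_t)}\to0 .
\end{align}
In particular every limit point $\nu$ of $\mu_t$ is \emph{stationary}, meaning that $I(\nu)=0$. Uniformly over trajectories $x(t)$,
\begin{align}\label{eq:level}
\frac d{dt}\log Z_{\mu_t}(x(t))=\beta|\dot x(t)|^2+o(1).
\end{align}

Let $\cD$ be the complete metric space of probability densities in $L^p(\sigma)$. We identify $f\in\cD$ with $\mu_0=f\sigma$. The \emph{collapsing set} $\cC\subset\cD$ consists of those $f$ for which $W_2(\mu_t,\delta_z)\to0$ exponentially fast for some $z$. The \emph{attention scores} are $G_t(x,y)=\ip{\Phi_t(x)}{\Phi_t(y)}$, and we measure their convergence by
\begin{align}
\osc_f(T)=\iint\sup_{s,t\ge T}|G_s(x,y)-G_t(x,y)|\,d\sigma(x)\,d\sigma(y).
\end{align}
This tends to $0$ if and only if the scores converge almost everywhere. Finally, write $b_t=\int x\,d\mu_t$ and $V_t=1-|b_t|^2=\iint(1-\ip xy)\,d\mu_t\,d\mu_t$.

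\textbf{Lemma 1.} \textit{Let $f\in\cD$ and $u_t=\Att_{\mu_t}-b_t$. Suppose that for some $c>0$ and all large $t$ we have $|b_t|\ge c$ and $\|u_t\|_\infty+\mathrm{Lip}(u_t)\le|b_t|/20$. Then $f\in\cC$, and $\osc_f$ decays exponentially.}

\textit{Proof.} Let $z_t=b_t/|b_t|$. By \eqref{eq:slow}, there is a time $T$ after which the hypotheses hold and $|\dot z_t|\le|b_t|/20$. The height $h=\ip{x}{z_t}$ of a trajectory then satisfies $\dot h\ge|b_t|(0.9-h^2)$. So the northern cap $\{h\ge0.9\}$ is never left, the southern cap $\{h\le-0.9\}$ is never entered, and the band between them is crossed in time at most $20/c$.

The field $P_xu_t(x)$ is $|b_t|/10$-Lipschitz, and $\ip{x-y}{P_xb-P_yb}=-\frac12|x-y|^2\ip b{x+y}$. For two trajectories this gives
\begin{align}
\Big|\frac d{dt}\log|x-y|+\frac12\ip{b_t}{x+y}\Big|\le\frac{|b_t|}{10}.
\end{align}
Distances therefore shrink at rate at least $0.8c$ in the northern cap, and grow at least at that rate in the southern cap. The starting points of trajectories still in the southern cap at time $t/2$ form a set of exponentially small diameter. All other trajectories are within $Ce^{-c't}$ of each other from time $t$ on. This proves the claim on $\osc_f$.

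By H\"older's inequality the exceptional set has exponentially small mass, so $V_t$ decays exponentially. Since $|v_\mu(x)|\le e^{2\beta}\int|x-y|\,d\mu(y)$, so does $|\dot b_t|$. Thus $b_t$ converges exponentially to a unit vector $z$, and $W_2^2(\mu_t,\delta_z)=2-2\ip{b_t}z$. $\square$

\textbf{Lemma 2.} \textit{There is $\kappa=\kappa(\beta)\in(0,1)$ such that $f\in\cC$ if and only if $V_s<\kappa$ for some $s\ge0$. In particular $\cC$ is open. Moreover, $\osc_f$ decays exponentially for every $f\in\cC$.}

\textit{Proof.} The nonincreasing quantity $e^\beta/\beta-2E(\mu_t)$ lies between $e^{-\beta}V_t$ and $e^\beta V_t$. So $V_t\le e^{2\beta}V_s$ for $t\ge s$. Also $\|u_t\|_\infty\le e^{2\beta}\sqrt{V_t}$ and $\mathrm{Lip}(u_t)\le\beta e^{2\beta}V_t$. Hence Lemma 1 applies once $V_s$ is small enough. Conversely, $V_t\to0$ for $f\in\cC$. $\square$

\textit{Remark.} Lemma 2 and the theorem for finitely many tokens show at once that $\cC$ is dense for $W_2$: approximate by a collapsing empirical measure and smooth it very slightly. The resulting density is a sum of spikes, far from $f$ in $L^p$. We are concerned with perturbations that are small in norm. Some exceptional set is unavoidable, since $b_t\equiv0$ for every even density.

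\section{Spectral background}

On $L^2(\mu;\R^d)$ define the bounded self-adjoint operator
\begin{align}\label{eq:H}
(H_\mu\zeta)(x)=D_\mu(x)\zeta(x)+\int k_\mu(x,y)\zeta(y)\,d\mu(y),\qquad
k_\mu(x,y)=\frac{e^{\beta\ip xy}\,P_x(\mathrm{Id}+\beta yx^\top)P_y}{\sqrt{Z_\mu(x)Z_\mu(y)}} .
\end{align}
Appendix A shows that $H_\mu$ is the linearization of the flow, up to terms proportional to $v_\mu$. For a unit vector $e$ let $\zeta_e(x)=\sqrt{Z_\mu(x)}\,P_xe$. The next lemma is the averaging argument of \cite{MTG,CRMB,CLPR}, written for measures that need not be stationary.

\textbf{Lemma 3.} \textit{For an orthonormal basis $e_1,\dots,e_d$,}
\begin{align}
\sum_i\ip{\zeta_{e_i}}{H_\mu\zeta_{e_i}}\ge e^{-\beta}\Big(\iint(1-\ip xy)\,d\mu\,d\mu\Big)^2-\beta e^\beta I(\mu).
\end{align}

\textit{Proof.} Write $G=\ip xy$. Then
\begin{align}
Z_\mu\tr D_\mu&=\int e^{\beta G}\big(\beta(1-G^2)-(d-1)G\big)d\mu(y)-\beta Z_\mu|v_\mu|^2,\\
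\tr\big(P_x(\mathrm{Id}+\beta yx^\top)P_y\big)&=d-2+G^2-\beta G(1-G^2).
\end{align}
So the sum equals
\begin{align}
\iint e^{\beta G}(1-G)\big(\beta(1-G^2)+d-2-G\big)d\mu\,d\mu-\beta\int Z_\mu|v_\mu|^2d\mu .
\end{align}
Now use $d-2-G\ge1-G$ and Jensen's inequality. $\square$

We record how fast a token moves and how strongly it repels its neighbors by
\begin{align}
q_\mu(x)=\max\big\{|v_\mu(x)|,\ \lambda_{\max}(D_\mu(x))\big\}.
\end{align}
We call $\mu$ \emph{$\epsilon$-settled} if $q_\mu\le\epsilon$ on all of its support. For such measures the top of the spectrum is discrete and stable.

\textbf{Lemma 4.} \textit{For each $\lambda>0$ there are constants $N$ and $C_0$, depending on $d,\beta,\lambda$, such that the following hold for all $(\lambda/8)$-settled $\mu,\mu'$.}
\begin{enumerate}
\item[(i)] \textit{The spectrum of $H_\mu$ has at most $N$ points in $[\lambda/4,\infty)$.}
\item[(ii)] \textit{If $C_0\dist(\mu,\mu')\le\lambda/4$, every spectral value $\alpha\ge\lambda/2$ of $H_\mu$ is within $C_0\dist(\mu,\mu')$ of the spectrum of $H_{\mu'}$.}
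\end{enumerate}

\textit{Proof.} Write $H_\mu=D+K$ as in \eqref{eq:H}. We have $D\le\lambda/8$, and $K$ has bounded Hilbert--Schmidt norm. By Weyl's theorem, the spectrum above $\lambda/8$ consists of eigenvalues. By the min-max principle, at most $64\|K\|_{HS}^2/\lambda^2$ of them are $\ge\lambda/4$. This gives (i).

For (ii), rotate so that $W_2(\mu,\mu')=\dist(\mu,\mu')$, and let $\pi(dx,dx')$ be an optimal coupling. Define $\hat H$ and $\hat H'=\hat D'+\hat K'$ on $L^2(\pi;\R^d)$ by \eqref{eq:H}, using the first and the second coordinate respectively. A unit eigenfunction of $H_\mu$ for $\alpha$ satisfies $\zeta=(\alpha-D)^{-1}K\zeta$, so $\|\zeta\|_\infty\le C/\lambda$. It is also an eigenfunction of $\hat H$. Since $D_\mu$ and $k_\mu$ are Lipschitz in all their arguments,
\begin{align}
\|(\hat H'-\alpha)\zeta\|_2=\|(\hat H'-\hat H)\zeta\|_2\le C\|\zeta\|_\infty W_2(\mu,\mu')\le C_0\dist(\mu,\mu').
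\end{align}
So $\hat H'$ has a spectral value $\alpha'$ within this distance of $\alpha$. As $\alpha'\ge\lambda/4$, it is an eigenvalue. Its eigenfunction $\zeta'=(\alpha'-\hat D')^{-1}\hat K'\zeta'$ depends only on $x'$, so it is an eigenfunction of $H_{\mu'}$. $\square$

\section{Nearby trajectories in Lagrangian coordinates}

We use one cone argument twice, first for single tokens and then for whole solutions. It is a form of Chetaev's instability criterion \cite{Ch}.

\textbf{Lemma 5.} \textit{Let $a\ge2g>0$. On an interval $[t_0,t_1]$, let $H_t$ be a $C^1$ family of bounded self-adjoint operators with no spectrum in $(a-g,a+g)$, and let $\zeta_t$ be a $C^1$ curve. Suppose that}
\begin{align}
\|\dot H_t\|\le g^2,\qquad\|\dot\zeta_t-H_t\zeta_t\|\le\tfrac g2\|\zeta_t\|.
\end{align}
\textit{If $Q=\ip\zeta{(H-a)\zeta}$ is positive at $t_0$, then $\|\dot\zeta\|\ge\frac d{dt}\|\zeta\|\ge\frac{3g}2\|\zeta\|$ on the whole interval.}

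\textit{Proof.} Put $n=\|(H-a)\zeta\|$, so that $n\ge g\|\zeta\|$. Then
\begin{align}
\dot Q\ge2aQ+2n^2-gn\|\zeta\|-g^2\|\zeta\|^2\ge2aQ .
\end{align}
So $Q$ stays positive, and hence $\ip\zeta{\dot\zeta}\ge(a-g/2)\|\zeta\|^2$. $\square$

For two trajectories $x(t),x'(t)$ of the same solution, Appendix A gives
\begin{align}\label{eq:pair}
\dot\xi=D_{\mu_t}(x)\xi+O\big((|\dot x|+|\xi|)|\xi|\big),\qquad \xi=x'-x .
\end{align}

\textbf{Lemma 6.} \textit{For each $g>0$ there are $\epsilon_0(g)>0$ and $C$, also depending on $d$ and $\beta$, with the following property. Let $a\ge2g$, and suppose $I(\mu_t)\le\epsilon_0^2$ on $[t_0,t_0+L]$. Let $Y$ be the set of positions at time $t_0$ of those trajectories for which, on this whole interval, $|\dot x|\le\epsilon_0$ and $D_{\mu_t}(x)$ has an eigenvalue $\ge a+g$ and none in $(a-g,a+g)$. Then $\sigma(Y)\le Ce^{-gL}$.}

\textit{Proof.} Take two such trajectories and put $H_t=D_{\mu_t}(x(t))$, so that $\|\dot H_t\|\le C\epsilon_0$. Choose $r$ small, and then $\epsilon_0$ much smaller than $gr$ and $g^2$. By \eqref{eq:pair}, Lemma 5 applies to $\xi$ as long as $|\xi|\le r$. Suppose $|\xi(t_0)|<r$ and $Q(t_0)>0$. Then $\frac{3g}2|\xi|\le|\dot\xi|\le2\epsilon_0$, so $|\xi|$ never reaches $r$. Hence $|\xi(t_0)|\le re^{-gL}$.

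Cover the closed set $Y$ by boundedly many balls of a small radius $r'<r/2$ centered at points $z\in Y$. On such a ball use orthogonal projection to $T_z\Sp$ as a chart, and let $u$ be a unit top eigenvector of $D_{\mu_{t_0}}(z)$. If the projections of $x,x'$ differ by a nonzero multiple of $u$, then $\xi/|\xi|=\pm u+O(r')$. Thus $Q(t_0)\ge(g-Cr')|\xi|^2>0$. In the chart, each line parallel to $u$ therefore meets $Y$ in a set of diameter at most $re^{-gL}$. Fubini's theorem finishes the proof. $\square$

\textbf{Proposition 1.} \textit{For $g\in(0,1]$ and $\bar\beta>0$ there is $\epsilon_1(g,\bar\beta)>0$, independent of $d$, with the following property. Let $\beta\le\bar\beta$ and $a\ge2g$. Suppose that for all $t\ge T$ the measure $\mu_t$ is $\epsilon_1$-settled and $H_{\mu_t}$ has no spectrum in $(a-g,a+g)$. Suppose also that}
\begin{align}\label{eq:start}
\ip{\zeta_e}{(H_{\mu_T}-a)\zeta_e}\ge g
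\end{align}
\textit{for some unit vector $e$. Then there are diffeomorphisms $\Theta_s$, tending to the identity in $C^\infty$ as $s\to0$, such that for each small $s\ne0$ the solution $\tilde\mu_t$ starting at $(\Theta_s)_\sharp\mu_0$ has $I(\tilde\mu_t)>\epsilon_1^2$ at some time $t\ge T$.}

\textit{Proof.} Our strategy is to perturb at time $T$ and show that the growing difference cannot concentrate on a few tokens. Let $\psi_s$ be the flow of the field $P_xe$. Let $\tilde\mu_t$ be the solution with $\tilde\mu_T=(\psi_s)_\sharp\mu_T$, and let $\tilde\Phi_t$ be its flow map. Then $\Theta_s=\tilde\Phi_T^{-1}\circ\psi_s\circ\Phi_T$ carries $\mu_0$ to $\tilde\mu_0$, and it tends to the identity by continuous dependence. Suppose for contradiction that $I(\tilde\mu_t)\le\epsilon_1^2$ for all $t\ge T$. Put
\begin{align}
\xi_t=\tilde\Phi_t\circ\Theta_s-\Phi_t,\qquad\zeta_t=\sqrt{Z_{\mu_t}\circ\Phi_t}\;\xi_t .
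\end{align}
Let $H_t$ be $H_{\mu_t}$ transported by $\Phi_t$ to $L^2(\mu_0;\R^d)$. Supremum norms are taken over the support of $\mu_0$, and constants depend only on $g$ and $\bar\beta$.

Every point in the support of $\mu_t$ has speed at most $\epsilon_1$, so $\|\dot H_t\|\le C\epsilon_1$. By Appendix A, on the support of $\mu_0$,
\begin{align}\label{eq:lin}
|\dot\zeta_t(x)-(H_t\zeta_t)(x)|\le C(\epsilon_1+\|\xi_t\|_\infty)\big(|\zeta_t(x)|+\|\zeta_t\|_2\big).
\end{align}
Fix $r>0$ with $8Cr\le g$, and take $\epsilon_1\le\min\{r,g/2,g^2/C\}$. We have $\zeta_T=s\,\zeta_e\circ\Phi_T+O(s^2)$ uniformly. For small $s\neq0$, \eqref{eq:start} therefore gives $Q(T)>0$. It also bounds $\|\zeta_e\|_2$ from below, so $\|\zeta_T\|_\infty\le C\|\zeta_T\|_2$.

On any interval $[T,t]$ on which $\|\xi\|_\infty\le r$, Lemma 5 yields
\begin{align}\label{eq:growth}
\|\zeta_u\|_2\le e^{-3g(t-u)/2}\|\zeta_t\|_2\quad(T\le u\le t),\qquad
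\|\zeta_t\|_2\le\frac2{3g}\|\dot\zeta_t\|_2\le C\epsilon_1 .
\end{align}
The last inequality holds because both solutions have $I\le\epsilon_1^2$. Since $D_{\mu_t}\le\epsilon_1$ on the support, \eqref{eq:lin} also gives $\frac d{dt}|\zeta_t(x)|\le g|\zeta_t(x)|+C\|\zeta_t\|_2$. By Gr\"onwall's inequality and \eqref{eq:growth},
\begin{align}
\|\zeta_t\|_\infty\le e^{g(t-T)}\|\zeta_T\|_\infty+C\int_T^te^{g(t-u)}\|\zeta_u\|_2\,du\le C\|\zeta_t\|_2\le C\epsilon_1 .
\end{align}
If $\epsilon_1$ is small enough, this forces $\|\xi_t\|_\infty\le r/2$. By continuity, $\|\xi_t\|_\infty\le r$ for all $t\ge T$. Then \eqref{eq:growth} says that $\|\zeta_t\|_2$ is bounded and grows exponentially, a contradiction. $\square$

\section{Removing the tokens that are not $\epsilon$-settled}

For $f\in\cD$, the tokens that are still unsettled after time $T$ form the open set
\begin{align}
U_T(f)=\big\{x\in\Sp:\ q_{\mu_t}(\Phi_t(x))>\epsilon\ \text{ for some }t\ge T\big\},
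\end{align}
where $\epsilon$ is the constant of the next theorem.

\textbf{Theorem 1.} \textit{For every $d\ge3$ and $\beta>0$ there is $\epsilon>0$ with the following property. Let $T_0\ge0$, and let $\rho$ be any positive function tending to $0$ at infinity. Let $\cN(T_0,\rho)$ be the set of $f\in\cD\setminus\cC$ such that}
\begin{align}\label{eq:N}
\dist(\mu_s,\mu_t)\le\epsilon\quad(s,t\ge T_0),\qquad\sigma(U_T(f))\le\rho(T)\quad(T\ge T_0).
\end{align}
\textit{Then $\cN(T_0,\rho)$ is closed and nowhere dense in $\cD$.}

\textit{Proof.} Our strategy is to find, in any ball contained in $\cN(T_0,\rho)$, a density with no unsettled mass at all. Proposition 1 then applies to it.

We first fix the constants. With $\kappa$ from Lemma 2, put $c_0=e^{-\beta}\kappa^2/(2d)$ and $\lambda=e^{-\beta}c_0$. Take $N$ and $C_0$ from Lemma 4, and put $g=\lambda/(16(N+1))$. Choose $\epsilon$ so that
\begin{align}\label{eq:eps}
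2\epsilon\le\min\{\epsilon_1(g,\beta),\lambda/8\},\qquad C_0\epsilon<g,\qquad4\beta e^\beta\epsilon^2\le\tfrac12e^{-\beta}\kappa^2 .
\end{align}

Write $q_t^f(x)=q_{\mu_t}(\Phi_t(x))$. This is jointly continuous in $t$, $x$ and $f$, even for weak convergence of $f$. If $f_n\to f$, each point of $U_T(f)$ thus lies in $U_T(f_n)$ for all large $n$. By Fatou's lemma the second condition in \eqref{eq:N} is closed. The first is closed too, and $\cC$ is open. So $\cN(T_0,\rho)$ is closed.

Suppose it contains an open ball $B$ of $\cD$, with center $f_0$ and radius $2r$. We may take $f_0$ bounded. The set $\mathcal K=\{h\in\cD:\|h-f_0\|_p\le r\}$ is convex, and it is compact and metrizable in the weak topology of $L^p$. Choose $T\ge T_0$ with $\rho(T)$ so small that:
\begin{enumerate}
\item[(a)] if $w:\Sp\to[0,1]$ equals $1$ off a set of measure at most $\rho(T)$, then $f_0w/\int f_0w\,d\sigma\in\mathcal K$;
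\item[(b)] every $h\in B$ gives mass at most $\epsilon^2$ to every set of measure at most $\rho(T)$.
\end{enumerate}
Here (b) uses H\"older's inequality. Since speeds are at most $1$, every solution starting in $B$ satisfies
\begin{align}\label{eq:quiet}
I(\mu_t)\le2\epsilon^2\qquad(t\ge T).
\end{align}

We now remove the unsettled tokens. Let $\chi:\R\to[0,1]$ be continuous, with $\chi=1$ on $(-\infty,\epsilon]$ and $\chi=0$ on $[2\epsilon,\infty)$. For an integer $n\ge T$ and $h\in\mathcal K$ define
\begin{align}
w_n^h(x)=\chi\Big(\max_{T\le t\le n}q_t^h(x)\Big),\qquad\Gamma_n(h)=\frac{f_0w_n^h}{\int f_0w_n^h\,d\sigma}.
\end{align}
We have $w_n^h=1$ off $U_T(h)$, so $\Gamma_n$ maps $\mathcal K$ into itself by (a). It is continuous for the weak topology. By the Schauder--Tychonoff theorem it has a fixed point $h_n$. By construction,
\begin{align}
\int(q_t^{h_n}-2\epsilon)_+\,h_n\,d\sigma=0\qquad(T\le t\le n).
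\end{align}
Pass to a subsequence with weak limit $h\in\mathcal K$. For fixed $t$ we have $q_t^{h_n}\to q_t^h$ uniformly, so the identity holds for $h$ and every $t\ge T$. From now on let $\mu_t$ be the solution starting at $h$. Since $q_t^h$ is continuous, $\mu_t$ is $2\epsilon$-settled for all $t\ge T$.

Next we find a spectral gap that persists. By Lemma 4(i), the interval $[\lambda/2,3\lambda/4]$ contains an interval $(a-2g,a+2g)$ free of the spectrum of $H_{\mu_T}$. By Lemma 4(ii), \eqref{eq:N} and $C_0\epsilon<g$, the operator $H_{\mu_t}$ has no spectrum in $(a-g,a+g)$ for any $t\ge T$.

As $h\notin\cC$, we have $V_T\ge\kappa$. Lemma 3 and \eqref{eq:eps} give a unit vector $e$ with $\ip{\zeta_e}{H_{\mu_T}\zeta_e}\ge c_0$. Since $a\|\zeta_e\|_2^2\le ae^\beta\le3c_0/4$ and $c_0/4\ge g$, condition \eqref{eq:start} holds.

By Proposition 1, the solution starting at $(\Theta_s)_\sharp(h\sigma)$ has $I>4\epsilon^2$ at some time $t\ge T$. But $\Theta_s\to\mathrm{id}$ in $C^1$, so the density of this measure tends to $h$ in $L^p$ and lies in $B$ for small $s$. This contradicts \eqref{eq:quiet}. $\square$

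\section{Generic collapse for converging attention scores}

\textbf{Theorem 2.} \textit{Let $d\ge3$ and $\beta>0$, and let $\rho$ be any positive function tending to $0$ at infinity. Then}
\begin{align}
\big\{f\in\cD\setminus\cC:\ \osc_f(T)=O(\rho(T))\text{ as }T\to\infty\big\}
\end{align}
\textit{is meager in $\cD$. Thus, for a generic density, the attention scores converge at rate $O(\rho)$ only if $\mu_t$ converges exponentially fast to a Dirac mass.}

\textit{Remark.} The implied constant may depend on $f$. Countably many rates can be treated at once, for instance all powers of all iterated logarithms, or all computable rates. By Lemma 2, a generic density then has either exponentially convergent scores or scores that obey none of these rates.

\textit{Proof.} We show that each such $f$ lies in $\cN(T_0,\sqrt\rho)$ for some integer $T_0$.

We first recall that scores determine positions up to rotation. Let $X,X'$ be maps from a probability space to $\Sp$, viewed as operators from $L^2$ to $\R^d$. Their Gram kernels are $G=X^*X$ and $G'=X'^*X'$. Write $\|\cdot\|_{\mathrm{tr}}$ for the trace norm. Then $\|XX'^*\|_{\mathrm{tr}}=\|G^{1/2}G'^{1/2}\|_{\mathrm{tr}}\ge\tr(G^{1/2}G'^{1/2})$, so
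\begin{align}\label{eq:procrustes}
\min_{R\in O(d)}\|X'-RX\|_2^2=2-2\|XX'^*\|_{\mathrm{tr}}\le\|G^{1/2}-G'^{1/2}\|_{HS}^2\le\|G-G'\|_{\mathrm{tr}}\le\sqrt{2d}\,\|G-G'\|_{HS}.
\end{align}
The second inequality is that of Powers and St\o rmer \cite{PS}. The third holds because $G-G'$ has rank at most $2d$.

Put $o_T(x,y)=\sup_{s,t\ge T}|G_s(x,y)-G_t(x,y)|$, which is at most $2$ and decreases to $0$ almost everywhere. Put
\begin{align}
\omega_T(x)=\int o_T(x,y)\,d\mu_0(y)+\iint o_T\,d\mu_0\,d\mu_0 .
\end{align}
The double integral tends to $0$, so \eqref{eq:procrustes} gives the first condition in \eqref{eq:N} for large $T_0$. Also $\omega_T(x)\to0$ for almost every $x$.

Apply \eqref{eq:procrustes} to $\Phi_s$ and $\Phi_t$ with the measure $\frac12(\mu_0+\delta_x)$. For $s,t\ge T$ we get $R\in O(d)$ with
\begin{align}
|\Phi_t(x)-R\Phi_s(x)|+W_2(\mu_t,R_\sharp\mu_s)\le C\omega_T(x)^{1/4}.
\end{align}
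So the speed of $\Phi_t(x)$ and the ordered eigenvalues of $D_{\mu_t}(\Phi_t(x))$ vary by at most $C\omega_T(x)^{1/4}$ on $[T,\infty)$. In particular they converge for almost every $x$. The limiting speed is $0$ by \eqref{eq:level}, since $\log Z$ is bounded.

Suppose a limiting eigenvalue is positive. Then for some rational $a,g$ and some integer $t_0$, the point $\Phi_{t_0}(x)$ lies in the set $Y$ of Lemma 6 for every $L$. Such points $x$ form a null set. Hence $q_t^f(x)\to0$ for almost every $x$.

It follows that, for a constant $\eta>0$, the set $U_T(f)$ is contained in $\{\omega_T>\eta\}$ up to a null set. Choose $M$ with $\mu_0\{f>M\}\le\eta/8$. For large $T$ we have $\omega_T(x)\le M\int o_T(x,y)\,d\sigma(y)+\eta/2$. Markov's inequality gives
\begin{align}
\sigma(U_T(f))\le\frac{2M}\eta\osc_f(T)\le\sqrt{\rho(T)}
\end{align}
for large $T$. Theorem 1 completes the proof. $\square$

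\section{Limit points with several clusters}

A \emph{cluster state} is a stationary measure $\nu=\sum_{i=1}^km_i\delta_{z_i}$ with distinct atoms and $m_i>0$. A zero $x$ of $v_\nu$ is \emph{attracting} if $D_\nu(x)$ is negative definite on $T_x\Sp$. It is \emph{repelling} if $D_\nu(x)$ has a positive eigenvalue. We call $\nu$ \emph{nondegenerate} if its atoms are attracting and every zero of $v_\nu$ is attracting or repelling. This concerns only a single token moving in the field of $\nu$. We do not require the Hessian of $E$ to be nondegenerate.

\textbf{Theorem 3.} \textit{Let $d\ge3$ and $\beta>0$. For a generic $f\in\cD$, no limit point of $\mu_t$ is a nondegenerate cluster state with two or more atoms.}

\textit{Remark.} The state $m\delta_z+(1-m)\delta_{-z}$ is nondegenerate whenever $|\log\frac m{1-m}|<2\beta$. Indeed, $\log Z$ is then a strictly convex function of $\ip xz$ with an interior minimum.

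\textit{Remark.} Fix $d$ and lower bounds on the masses and on the distances between atoms. For large $\beta$, every cluster state obeying these bounds is nondegenerate. To see this, let $x$ be a zero that is not repelling. Taking the trace in \eqref{eq:D} gives $\beta\,\mathbb E|P_xy|^2\le(d-1)\,\mathbb E\ip xy$ for the law defining $\mathrm{Cov}_x$. So $x$ is within $O(\beta^{-1/2})$ of an atom. At any point this close to an atom, that atom carries all but $O(e^{-c\beta})$ of the law, and $D_\nu=-P_x+o(1)$.

We need the following finiteness statement, which is proved in Appendix B.

\textbf{Lemma 7.} \textit{For given positive masses $m_i$, the stationary measures $\sum_im_i\delta_{z_i}$, with coincident points allowed, form finitely many $O(d)$-orbits. For a finitely supported $\nu$, both $Z_\nu(x)$ and the spectrum of $D_\nu(x)$ take finitely many values over the zeros $x$ of $v_\nu$.}

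\textit{Proof of Theorem 3.} Let $\mu_{t_n}\to\nu$, where $t_n\to\infty$ and $\nu$ is nondegenerate with $k\ge2$. Then $f\notin\cC$. We will show that $\dist(\mu_t,\nu)\to0$ and that $\sigma(U_T(f))$ decays exponentially. Then $f\in\cN(T_0,\rho)$ for $\rho(T)=1/(1+T)$ and some integer $T_0$, and Theorem 1 applies.

At a zero of $v_\nu$, call the ordered list of eigenvalues of $D_\nu$ on the tangent space its \emph{type}. There are finitely many types. Choose $g>0$ so small that:
\begin{itemize}
\item distinct types differ by more than $2g$ in the maximum norm;
\item all entries of an attracting type are at most $-2g$;
\item for each repelling type there is $a\ge2g$ such that some entry is at least $a+2g$ and none lies in $(a-2g,a+2g)$.
\end{itemize}
By compactness there are $\delta>0$ and $0<\eta\le\min\{\epsilon,\epsilon_0(g)\}$ with the following property. If $\dist(\mu,\nu)\le\delta$ and $|v_\mu(x)|\le\eta$, the tangential eigenvalues of $D_\mu(x)$ are within $g$ of a unique type. We then call $x$ \emph{slow} of that type. A trajectory keeps its type while it stays slow.

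For a slow trajectory of attracting type, $\frac d{dt}|\dot x|\le-g|\dot x|+C\sqrt{I(\mu_t)}$. So at late times it stays slow for as long as $\dist(\mu_t,\nu)\le\delta$. By \eqref{eq:pair}, after decreasing $\eta$, there is $r>0$ such that every trajectory within $r$ of it approaches it at rate at least $g/2$.

We now prove that $\dist(\mu_t,\nu)\to0$. Otherwise, for each small $\delta'\in(0,\delta)$ and all large $n$, there is a first time $u_n>t_n$ with $\dist(\mu_{u_n},\nu)=\delta'$. By \eqref{eq:slow}, $u_n-t_n\to\infty$. Take disjoint balls $B_i$ about the atoms, of diameter at most $r$. If they are small enough, all their points are slow of attracting type at time $t_n$ for large $n$. We have $\mu_{t_n}(B_i)\to m_i$, and the image of $B_i$ at time $u_n$ has diameter tending to $0$. So a subsequence of $\mu_{u_n}$ converges to a stationary measure $\sum_im_i\delta_{z_i'}$ at distance exactly $\delta'$ from $\nu$. As $\delta'$ was arbitrary, this contradicts Lemma 7.

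Next we bound how often a trajectory can fail to be slow. Put $\ell(t)=\log Z_{\mu_t}(x(t))$. The speed is uniformly Lipschitz in time. So by \eqref{eq:level} there is $\gamma>0$ such that $\ell$ gains at least $\gamma$ within unit time after any late time at which $|\dot x|>\eta$. Choose a $C^1$ function $\varphi$ with $0\le\varphi'\le1$, such that $\varphi'=0$ near the finitely many critical values of $\log Z_\nu$ and $\varphi'=1$ off a set of length $\gamma/2$.

Since $\dist(\mu_t,\nu)\to0$, at late times the speed is bounded below wherever $\varphi'(\ell)\ne0$. By \eqref{eq:level}, $\varphi(\ell)$ is therefore nondecreasing after some time $T_1$ that is the same for all trajectories. It gains at least $\gamma/2$ within unit time after each non-slow time, and its range has length at most $2\beta$. So there is an integer $J$ such that no trajectory has more than $J$ non-slow times after $T_1$ at mutual distances at least $1$.

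Let $\tau\ge\max\{T_1,1\}$ be large and $K\ge3$. Every trajectory is then slow throughout one of the $J+1$ intervals
\begin{align}
[K^j\tau,\ K^{j+1}\tau-1],\qquad0\le j\le J .
\end{align}
If its type there is attracting, it stays slow of that type forever. Its starting point is then not in $U_T(f)$ for $T=K^{J+1}\tau$. For a repelling type we use Lemma 6, together with the bound $\sigma(\Phi_t^{-1}Y)\le e^{Ct}\sigma(Y)$, which holds because $\tr D$ is bounded. The corresponding starting points have measure at most
\begin{align}
C\exp\big(CK^j\tau-g((K-1)K^j\tau-1)\big).
\end{align}
For a large fixed $K$ this is at most $C'e^{-\tau}$. Summing over $j$ and the types gives $\sigma(U_T(f))\le C''e^{-T/K^{J+1}}$. $\square$

\section{Open and dense collapse for small $\beta$}

\textbf{Theorem 4.} \textit{There is an absolute constant $\beta_0>0$ such that $\cC$ is open and dense in $\cD$ for every $d\ge3$ and $0<\beta\le\beta_0$. More precisely, every $f\in\cD$ is carried into $\cC$ by diffeomorphisms arbitrarily close to the identity in $C^\infty$.}

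\textit{Remark.} The same conclusion follows for $C^k$ densities in the $C^k$ norm. In contrast with \cite{CLPR}, the threshold does not depend on $f$. The theorem covers the scaling $\beta=d^{-1/2}$ in all large dimensions.

\textit{Proof.} We verify the hypotheses of Proposition 1 directly, with $g=0.02$ and $\bar\beta=1$. All implied constants are absolute, and $\beta$ is small. With $\Sigma_t=\int xx^\top d\mu_t$,
\begin{align}\label{eq:expand}
2E(\mu_t)=\beta^{-1}+|b_t|^2+\tfrac\beta2\|\Sigma_t\|_{HS}^2+O(\beta^2),
\end{align}
and the last two terms sum to a number in $[0,\beta]$. So $|b_t|^2\ge|b_s|^2-\beta$ for $t\ge s$. The map $\Att_{\mu_t}$ is $\beta$-Lipschitz on the unit ball and equals $b_t$ at the origin. By Lemma 1, a density lies in $\cC$ as soon as $|b_s|\ge2\sqrt\beta$ at some time. Hence every $f\notin\cC$ satisfies
\begin{align}\label{eq:small}
|v_{\mu_t}(x)|\le4\sqrt\beta,\qquad\|D_{\mu_t}(x)\|\le4\sqrt\beta\qquad\text{for all }x\text{ and all }t\ge0 .
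\end{align}
We take $4\sqrt{\beta_0}\le\epsilon_1$. Then no tokens need to be removed.

Fix $f\notin\cC$. In operator norm $H_{\mu_t}=SS^*+O(\sqrt\beta)$, where $S:\R^d\to L^2(\mu_t;\R^d)$ is given by $(Se)(x)=P_xe$. We have $S^*S=\mathrm{Id}-\Sigma_t$ and $\tr\Sigma_t=1$. So with $\theta_t=1-\lambda_{\max}(\Sigma_t)$, the spectrum of $H_{\mu_t}$ lies within $O(\sqrt\beta)$ of $\{0,\theta_t\}\cup[\frac12,1]$.

We also have $\dot b_t=(\mathrm{Id}-\Sigma_t)b_t+O(\beta)$ and $\dot b_t\to0$. At late times with $\theta_t\ge0.01$, this gives $|b_t|=O(\beta)$. Since $E(\mu_t)$ converges, \eqref{eq:expand} shows that $\|\Sigma_t\|_{HS}^2$ varies by only $O(\beta)$ over such times. But
\begin{align}
(1-\theta_t)^2\le\|\Sigma_t\|_{HS}^2\le1-\theta_t .
\end{align}
This quantity exceeds $0.86$ if $\theta_t\in[0.01,0.07]$, and is at most $0.73$ if $\theta_t\in[0.27,0.33]$. So $\theta_t$ avoids one of these two intervals after some time $T$. For $a=0.04$ or $a=0.3$ accordingly, $H_{\mu_t}$ has no spectrum in $(a-g,a+g)$ for $t\ge T$.

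Let $e$ be a unit eigenvector of $\Sigma_T$ with eigenvalue $\alpha\le1/3$. The left side of \eqref{eq:start} equals $(1-\alpha)(1-\alpha-a)+O(\sqrt\beta)$, which exceeds $g$. By Proposition 1, the solution starting at $(\Theta_s)_\sharp\mu_0$ violates \eqref{eq:small} for each small $s\ne0$. Its initial density is therefore in $\cC$. Openness is Lemma 2. $\square$

\appendix

\section{First variation of the velocity field}

We derive \eqref{eq:pair} and \eqref{eq:lin}. Move the point $x$ by a tangent vector $\xi$. Differentiating $v_\mu=\Att_\mu-\ip x{\Att_\mu}x$ gives
\begin{align}
\delta v=D_\mu(x)\xi-\ip{v_\mu(x)}\xi\,x .
\end{align}
Next fix $x$, and move each point $y$ of the measure by a tangent vector $\xi(y)$. Then $\delta Z(x)=\beta\int e^{\beta\ip xy}\ip x{\xi(y)}\,d\mu(y)$, and
\begin{align}
\delta v=\frac1{Z_\mu(x)}\int e^{\beta\ip xy}P_x(\mathrm{Id}+\beta yx^\top)P_y\,\xi(y)\,d\mu(y)-\frac{\delta Z(x)}{Z_\mu(x)}\,v_\mu(x).
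\end{align}

For finite displacements, expand along the chords, which lie in the unit ball. The second order remainder is $O(|\xi(x)|^2+\|\xi\|_2^2)$. A chord from $x$ satisfies $\ip x\xi=-|\xi|^2/2$, so its normal component contributes an error of the same order. When the measure is held fixed, the term $\|\xi\|_2^2$ is absent and we get \eqref{eq:pair}.

In Proposition 1, the two terms containing $v_\mu$ are $O(\epsilon_1(|\xi(x)|+\|\xi\|_2))$. Multiplying by $\sqrt Z$ turns the remaining linear terms into $H_t\zeta_t$. The time derivative of $\sqrt{Z_{\mu_t}\circ\Phi_t}$ is $O(\epsilon_1)$ on the support. This gives \eqref{eq:lin}, with constants independent of $d$.

\section{Finiteness of cluster states}

The idea of controlling critical points of exponential sums by Ax's theorem is due to Wang \cite{W}, and was extended to all Gaussian mixtures in \cite{AR,O}. We need a version on products of spheres, and give the proof. We use the following case of \cite[Theorem 3]{Ax}: if $y_1,\dots,y_l$, with $l\ge1$, are holomorphic germs in one variable that are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(y_1,\dots,y_l,e^{y_1},\dots,e^{y_l})$ has transcendence degree at least $l+1$ over $\mathbb C$.

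\textit{Proof of Lemma 7.} Let $s_1,\dots,s_n$ be real polynomials and $c_j>0$. We claim that $s=(s_1,\dots,s_n)$ takes finitely many values on the critical set of $\sum_jc_je^{s_j}$ in $(\Sp)^k$.

The claim implies both statements. Applied to $\sum_{i,j}m_im_je^{\beta\ip{z_i}{z_j}}$, it gives finitely many Gram matrices, hence finitely many orbits. Applied to $Z_\nu$, it gives finitely many vectors $(\ip x{z_i})_i$. Each of these determines $x$ up to an orthogonal map that fixes all the atoms.

Suppose the claim fails. By compactness, some critical point $x^*$ is a limit of critical points at which $s\ne s(x^*)$. The curve selection lemma for semianalytic sets \cite{L} gives a real analytic arc $x(\theta)$ of critical points along which $s$ is not constant. View all functions along the arc as germs at $\theta=0$. Choose rational multiples $y_1,\dots,y_l$ of some of the $s_j$, linearly independent over $\mathbb Q$ modulo constants, such that
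\begin{align}
s_j=\text{const}+\sum_iB_{ji}y_i,\qquad B_{ji}\in\mathbb Z .
\end{align}
The matrix $B$ has rank $l\ge1$. Put $u_i=e^{y_i}$ and $w_j=c_je^{s_j}$. The field $\mathbb K=\mathbb C(x,u)$ contains every $y_i$ and $w_j$.

Let $\delta$ be any $\mathbb C$-derivation of $\mathbb K$. The constraints $\ip{x_a}{x_a}=1$ give $\ip{x_a}{\delta x_a}=0$. Criticality says that $\sum_jw_j\nabla_{x_a}s_j$ is a multiple of $x_a$ for each $a$. Hence $\sum_jw_j\delta s_j=0$. Apply this to two derivations $\delta,\delta'$ and to their commutator. We obtain
\begin{align}
0=\sum_j(\delta w_j\,\delta's_j-\delta'w_j\,\delta s_j)=\Big(\frac{\delta u}u\Big)^\top M\,\delta'y-\Big(\frac{\delta'u}u\Big)^\top M\,\delta y,\qquad M=B^\top\mathrm{diag}(w)B .
\end{align}
The matrix $M$ is positive definite at $\theta=0$, so it is invertible over $\mathbb K$. The vectors $(\delta y,\delta u/u)$ thus form an isotropic subspace of $\mathbb K^{2l}$ for a nondegenerate alternating form. Its dimension is at most $l$.

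In characteristic zero, a derivation can be prescribed freely on algebraically independent elements. So this dimension is at least the transcendence degree of $\mathbb C(y,u)$, which is at least $l+1$ by Ax's theorem. This is a contradiction. $\square$

\end{document}
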